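\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\numberwithin{thm}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}

\title{Sparse symmetric polynomials and the choice of generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Non-negativity of a symmetric polynomial can often be certified on points with few distinct coordinates. Riener showed that for problems expressed in $d$ power sums the number of distinct coordinates needed is bounded in terms of $d$ alone, and asked whether this depends on the choice of generators. We show that it does: for a generic multiplicative system of generators there is no such bound, even for $d=1$. On the non-negative orthant, however, $2d$ distinct positive coordinates suffice for any mixture of $d$ elementary, complete homogeneous and power sum polynomials. On $\R^n$ we obtain Riener's bound for complete homogeneous polynomials, and a half-degree principle without any restriction on the degree for linear combinations of elementary symmetric polynomials whose coefficients depend on $d$ power sums. The latter rests on a rule of signs for Loewner matrices.
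\end{abstract}
\maketitle

\section{Introduction}

Two basic tasks of Real Algebraic Geometry are to decide whether a polynomial is non-negative and whether a semi-algebraic set is empty. Both become easier for symmetric polynomials. By Timofte's \emph{degree principle} \cite{Tim,Rie12}, a non-empty subset of $\R^n$ described by symmetric polynomials of degree at most $D\geq 2$ contains a point with at most $D$ distinct coordinates. By his \emph{half-degree principle}, non-negativity of one such polynomial can be tested on the points with at most $\max\{2,\lfloor D/2\rfloor\}$ distinct coordinates. The points with at most $k$ distinct coordinates form, up to permutation, at most $n^k$ linear spaces of dimension at most $k$. For fixed $k$ the resulting problems can be solved with polynomial complexity \cite{BPR}. It is therefore desirable to have a bound $k$ which does not grow with the degree.

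Riener \cite{Rie16} found such a bound. A non-empty set described by $d$ power sums of arbitrary degrees contains a point with at most $2d+1$ distinct coordinates. On the non-negative orthant, or equivalently for even power sums, $d$ distinct positive coordinates suffice. The proof applies Descartes' rule of signs to the partial derivatives of the power sums, which are monomials. His article closes by asking whether these results depend on the choice of the power sums as generators.

Riener and Schabert \cite{RS} treated elementary symmetric polynomials by a different method. Their results give the bound $r+2$ for sets described by $r$ linear combinations of $e_1,\ldots,e_n$, and extend a theorem of Hoeffding \cite{Hoe}. For the complete homogeneous polynomials $h_j$ particular extremal problems have been studied since Hunter \cite{Hun}. For instance, for even $j\geq4$ the extrema of $h_j$ on the sphere have at most three distinct coordinates \cite[Proposition 3.3]{BP}. These results do not combine, because an element of degree $j\leq n$ of one family involves all of the first $j$ elements of another.

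In this article we answer Riener's question and show that the classical families can be combined.
\begin{itemize}
\item On $\R^n_{\geq0}$, a solvable system in any $d$ of the polynomials $e_j,h_j,p_j$ has a solution with at most $2d$ distinct positive coordinates. The optimal bound $d$ holds unless both $h$'s and $p$'s occur. On $\R^n$, Riener's bound holds for the $h_j$ (Theorem \ref{thm:main}).
\item A polynomial $\sum_{i=0}^n g_i(p_{j_1},\ldots,p_{j_d})\,e_i$ is non-negative on $\R^n$ if it is non-negative on the points with fewer than $2(d+1)(d+3)$ distinct coordinates. Constraints in the same power sums and in linear combinations of the $e_i$ may be added (Theorem \ref{thm:hdp}).
\item For a generic multiplicative system of generators, no bound exists even for sets described by a single generator (Theorem \ref{thm:generic}).
\end{itemize}
For example, an inequality $h_{1000}\geq c\,e_{400}\,p_{600}$ on the orthant is decided by the points with at most four distinct positive coordinates, where the half-degree principle requires $500$.

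\section{The degree principle for the classical generators}

Let $\N=\{1,2,\ldots\}$ and $p_j:=\sum_{i=1}^nX_i^j$. For real $\alpha>0$ define $e_j$ and $h_j^{(\alpha)}$ by
$$\sum_{j}e_jt^j=\prod_{i=1}^n(1+X_it),\qquad \sum_jh^{(\alpha)}_jt^j=\prod_{i=1}^n(1-X_it)^{-\alpha},$$
so that both vanish for $j<0$. Then $h_j=h_j^{(1)}$. Up to constant factors the $h_j^{(\alpha)}$ are the Jack polynomials with one row, and for $\alpha=1/2$ they are the moments of a quadratic form in standard Gaussian variables with eigenvalues $X_1,\ldots,X_n$.

\begin{definition}
We write $A_k$ for the set of points of $\R^n$ with at most $k$ distinct coordinates, and $A_k^+$ for the set of points of $\R^n_{\geq0}$ with at most $k$ distinct positive coordinates. Given a finite set $\Gamma$ of symmetric polynomials, a semi-algebraic set is called $\Gamma$-sparse if it can be described by polynomials in $\R[\Gamma]$.
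\end{definition}

The sets $A_k$ and $A_k^+$ are closed. A $\Gamma$-sparse set is a union of fibres
$$H_\Gamma(y):=\{x\in\R^n\,:\,g(x)=g(y)\text{ for all }g\in\Gamma\}.$$

\begin{thm}\label{thm:main}
Let $S\subset\R^n$ be $\Gamma$-sparse.
\begin{enumerate}
\item Fix $\alpha>0$. Suppose that $\Gamma$ consists of $d_e$ polynomials $e_j$, of $d_h$ polynomials $h_j^{(\alpha)}$ and of $d_p$ polynomials $p_j$. Put $\delta:=d_h$ if $\alpha\in\N$ and $\delta:=\binom{d_h+1}{2}$ otherwise, and let
$$k:=d_e+d_p\ \text{ if }d_h=0,\qquad k:=d_e+\delta+2d_p\ \text{ if }d_h>0.$$
If $S\cap\R^n_{\geq0}\neq\emptyset$, then $S\cap A_k^+\neq\emptyset$.
\item Suppose that $\Gamma=\{h_{j_1},\ldots,h_{j_d}\}$ with $1\leq j_1<\dots<j_d$, and let $k:=\min\{j_d,2d+1\}$. If $S\neq\emptyset$, then $S\cap A_k\neq\emptyset$.
\end{enumerate}
\end{thm}

If $\Gamma$ consists of $d$ algebraically independent polynomials, then $A_{d-1}^+$ misses some fibres of the orthant for reasons of dimension. So in this case $(1)$ is optimal when $d_h=0$, and when $d_p=0$ and $\alpha\in\N$.

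By the Jacobi--Trudi identities \cite[I.5]{Mac}, a skew Schur polynomial with at most $l$ rows is a polynomial in at most $l^2$ of the $h_j$, and one with at most $l$ columns is a polynomial in at most $l^2$ of the $e_j$. This gives the following.

\begin{cor}
Let $S$ be described by polynomials in $s$ skew Schur polynomials, each having at most $l$ rows or at most $l$ columns. If $S$ meets $\R^n_{\geq0}$, then it meets $A^+_{sl^2}$.
\end{cor}

For a finitely supported real sequence $c$, let $\nu(c)$ be the number of its sign changes, zeros being omitted. We identify a univariate polynomial with its sequence of coefficients in increasing degree.

\begin{prop}[Descartes' rule of signs]
A non-zero $f\in\R[T]$ has at most $\nu(f)$ positive roots, counted with multiplicity.
\end{prop}

By an \emph{elementary step} we mean adding to one entry of a sequence a non-negative multiple of a neighbouring entry. An elementary step does not increase $\nu$: inserting the new entry between the two old ones leaves $\nu$ unchanged, and deleting an entry cannot increase it.

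The first lemma replaces Lagrange's theorem. It ensures that the multiplier of the objective function is not zero.

\begin{lemma}\label{le:pen}
Let $\Omega$ be $\R^n$ or $\R^n_{\geq0}$, let $y\in\Omega$, and let $g_0$ be a polynomial such that $C:=\{x\in\Omega\cap H_\Gamma(y):g_0(x)\leq g_0(y)\}$ is bounded. Then some point of $C$ is a limit of points $x\in\Omega$ with the following property. There is an $F\in g_0+\operatorname{span}\Gamma$, depending on $x$, such that $\partial_iF(x)=0$ for all $i$ if $\Omega=\R^n$, and for all $i$ with $x_i>0$ if $\Omega=\R^n_{\geq0}$.
\end{lemma}

\begin{proof}
Take a closed ball $B$ containing $C$ in its interior, and let $x_\varepsilon$ minimize $\varepsilon g_0+\sum_{g\in\Gamma}(g-g(y))^2$ on $\Omega\cap B$. Comparison with $y$ gives $g_0(x_\varepsilon)\leq g_0(y)$ and $\sum_g(g(x_\varepsilon)-g(y))^2=O(\varepsilon)$. Hence all limit points of $x_\varepsilon$ as $\varepsilon\downarrow0$ lie in $C$, and $x_\varepsilon$ is interior to $B$ for small $\varepsilon$. The first order conditions at $x_\varepsilon$, divided by $\varepsilon$, give the claim.
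\end{proof}

The idea for part $(1)$ of the theorem is to take successive divided differences $f[x_1,\ldots,x_{s+1}]$ of the equations $\partial_iF(x)=0$. The contribution of the $h_j^{(\alpha)}$ and $p_j$ changes sign rarely as $s$ grows, whereas that of the $e_j$ changes sign at almost every step. So the two can cancel only for a few steps. The next lemma contains the necessary estimates. Counting sign changes under multiplication by linear factors is classical; see \cite{Ave} for its use with sparse polynomials.

\begin{lemma}\label{le:signs}
Let $x\in\R^n_{\geq0}$.
\begin{enumerate}
\item Let $J\subset\N$ have cardinality $d_h\geq1$, let $\mu_j\in\R$, and put $w_i:=\sum_{j\in J}\mu_jh^{(\alpha)}_{j-1-i}(x)$ for $i\geq0$. Then $\nu(w)\leq\delta-1$.
\item Let $\lambda\in\R^n$ and put $a_s:=\sum_{j=1}^n\lambda_je_{j-1-s}(x_{s+2},\ldots,x_n)$ for $0\leq s<n$. Then $\nu(a)\leq\nu(\lambda)$.
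\item Suppose that $x_1,\ldots,x_m>0$ and that $f\in\R[T]$ has degree at least $m$. If $\sigma_0,\ldots,\sigma_{m-1}\in\{\pm1\}$ satisfy $\sigma_s\,f[x_1,\ldots,x_{s+1}]\geq0$ for all $s$, then $\nu(\sigma)\leq\nu(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(1)$ A power series $G=\sum\gamma_lt^l$ acts on finitely supported sequences $(c_i)_{i\geq0}$ by $(G\star c)_i:=\sum_l\gamma_lc_{i+l}$, and $(G_0G_1)\star c=G_0\star(G_1\star c)$. We have $w=G\star c$ for $G=\prod_i(1-x_it)^{-\alpha}$, where $c_{j-1}=\mu_j$ for $j\in J$ and all other $c_i$ vanish. For $u\geq0$ the sequence $c'=(1-ut)^{-1}\star c$ satisfies $c'_i=c_i+uc'_{i+1}$. It thus arises by elementary steps, so the action of $(1-ut)^{-1}$ never increases $\nu$. This settles the case $\alpha\in\N$.

In general put $\xi(u):=\alpha\cdot|\{i:x_i>u\}|$, so that
$$G(t)=\exp\int_0^\infty\frac{t\,\xi(u)}{1-ut}\,du.$$
The decomposition $\xi=\lfloor\xi\rfloor+\theta$ yields a factorization $G=G_0G_1$. Since $\lfloor\xi\rfloor$ is non-increasing and integer valued, $G_0$ is a product of factors $(1-ut)^{-1}$ with $u\geq 0$. It remains to bound $\nu(G_1\star c)$, for which we use the Markov--Krein representation. The function
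$$\Phi(z):=\frac1zG_1\Big(\frac1z\Big)=\frac1z\exp\int_0^\infty\frac{\theta(u)}{z-u}\,du$$
is holomorphic outside $I:=[0,\max_ix_i]$, real on $\R\setminus I$, and asymptotic to $1/z$ at infinity. For $\operatorname{Im}z>0$ the imaginary part of the integral lies in $[\arg z-\pi,0]$, because $0\leq\theta\leq1$. Hence $\operatorname{Im}\Phi(z)\leq0$. By Nevanlinna's theorem \cite[Appendix]{KN}, a function with these properties equals $\int(z-u)^{-1}d\tau(u)$ for a probability measure $\tau$ on $I$. So the coefficients of $G_1$ are the moments of $\tau$.

Write $d=d_h$, let $i_1<\dots<i_d$ be the numbers $j-1$ with $j\in J$, and set $i_0:=-1$. For $i_{l-1}<i\leq i_l$ we have $(G_1\star c)_i=M_{i_l-i}$, where
$$M_a:=\int u^aP_l(u)\,d\tau(u),\qquad P_l(u):=\sum_{b=l}^dc_{i_b}u^{i_b-i_l}.$$
Multiplying $P_l$ by $u-z$ with $z>0$ replaces $M_a$ by $M'_a=M_{a+1}-zM_a$. Every initial segment of $M$ arises from the corresponding segment of $(M_0,M'_0,M'_1,\ldots)$ by elementary steps, so $M$ has at most one sign change more than $M'$. By Descartes' rule, at most $d-l$ such multiplications give $P_l$ a constant sign on $[0,\infty)$. Hence $M$ has at most $d-l$ sign changes. Adding up over the $d$ ranges of $i$, we obtain
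$$\nu(G_1\star c)\leq\sum_{l=1}^d(d-l)+(d-1)=\binom{d+1}2-1.$$

$(2)$ Put $c^{(l)}_s:=\sum_j\lambda_je_{j-1-s}(x_{l+1},\ldots,x_n)$. Then
$$c_s^{(n)}=\lambda_{s+1},\qquad c_s^{(s+1)}=a_s,\qquad c_s^{(l-1)}=c_s^{(l)}+x_lc^{(l)}_{s+1}.$$
Let $C_l:=(c_0^{(l)},\ldots,c_{l-1}^{(l)},a_l,\ldots,a_{n-1})$. Then $C_{l-1}$ arises from $C_l$ by elementary steps on the first $l-1$ entries, performed from left to right. Moreover $C_n=\lambda$ and $C_1=a$.

$(3)$ Let $b_s:=f[x_1,\ldots,x_{s+1}]$. With $q_0:=f$, division with remainder gives $q_s=b_s+(T-x_{s+1})q_{s+1}$, and $q_0,\ldots,q_m$ are non-zero. It suffices to prove
\begin{equation}\label{eq:horner}
\nu(\sigma_0,\ldots,\sigma_s,q_{s+1})\leq\nu(\sigma_0,\ldots,\sigma_{s-1},q_s)\qquad(0\leq s<m).
\end{equation}
Horner's scheme turns the sequence $q_s$ into $(b_s,q_{s+1})$ by elementary steps. This proves \eqref{eq:horner} if $b_s\neq0$.

If $b_s=0$, the lowest non-zero coefficients of $q_{s+1}$ and $q_s$ have opposite signs $\rho$ and $-\rho$, while the leading coefficients agree. Horner's scheme and parity give $\nu(q_s)\geq\nu(q_{s+1})+1$. This proves \eqref{eq:horner} for $s=0$. For $s>0$ we use in addition that $\nu(\sigma_{s-1},\sigma_s,\rho)\leq\nu(\sigma_{s-1},-\rho)+1$.
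\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
$(1)$ Let $J_e,J_h,J_p$ be the sets of indices occurring in $\Gamma$. We may assume $J_e\subset\{1,\ldots,n\}$. Choose $N$ larger than $n$ and than all these indices, and apply Lemma \ref{le:pen} to $y\in S\cap\R^n_{\geq0}$ with $\Omega=\R^n_{\geq0}$ and $g_0=p_N$. As $A_k^+$ is closed, it suffices to show that each point $x$ provided by the lemma lies in $A_k^+$. Let
$$F=p_N+\sum_{j\in J_p}\eta_jp_j+\sum_{j\in J_h}\mu_jh_j^{(\alpha)}+\sum_{j\in J_e}\lambda_je_j$$
be the associated polynomial. Number the coordinates so that $x_1,\ldots,x_m$ are the distinct positive values. Differentiating the generating series gives $\partial_iF(x)=f(x_i)+\psi(x_i)$, where
$$f(T):=NT^{N-1}+\sum_{j\in J_p}j\eta_jT^{j-1}+\alpha\sum_{i\geq0}w_iT^i,\qquad\psi(T):=\sum_{j\in J_e}\lambda_j\,[t^{j-1}]\frac{\prod_{i}(1+x_it)}{1+Tt},$$
and $w$ is the sequence of Lemma \ref{le:signs}(1).

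Changing one entry of a sequence increases $\nu$ by at most two, and appending one increases it by at most one. Hence $\nu(f)\leq\delta+2d_p$ if $d_h>0$. If $d_h=0$, then $f$ has at most $d_p+1$ terms. In both cases $\nu(f)\leq k-d_e$. For $d_e=0$ Descartes' rule now gives $m\leq k$.

Let $d_e\geq1$. The divided difference of $T\mapsto(1+Tt)^{-1}$ at $x_1,\ldots,x_{s+1}$ is $(-t)^s/\prod_{i\leq s+1}(1+x_it)$. Therefore $\psi[x_1,\ldots,x_{s+1}]=(-1)^sa_s$, with $a_s$ as in Lemma \ref{le:signs}(2). Since $f+\psi$ vanishes at $x_1,\ldots,x_m$, we get
$$f[x_1,\ldots,x_{s+1}]=(-1)^{s+1}a_s\qquad(0\leq s<m).$$
By Lemma \ref{le:signs}(2) there are signs $\rho_0,\ldots,\rho_{m-1}$ with $\rho_sa_s\geq0$ and $\nu(\rho)\leq d_e-1$. The signs $\sigma_s:=(-1)^{s+1}\rho_s$ satisfy $\nu(\sigma)=m-1-\nu(\rho)\geq m-d_e$. As $\deg f=N-1\geq m$, Lemma \ref{le:signs}(3) yields $m-d_e\leq\nu(f)\leq k-d_e$.

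$(2)$ Put $j_0:=2$ if $h_2\notin\Gamma$, and $j_0:=j_d+1$ otherwise. Since $2h_2=p_1^2+p_2$, Lemma \ref{le:pen} applies to $y\in S$ with $\Omega=\R^n$ and $g_0=h_{j_0}$. It thus suffices to show that every critical point $x$ of a polynomial $\sum_{l=0}^d\lambda_lh_{j_l}$ with $\lambda_0=1$ lies in $A_k$. All coordinates of $x$ are roots of
$$f_0(T):=\sum_{l=0}^d\lambda_l\sum_{i\geq0}h_{j_l-1-i}(x)T^i.$$
For $1\leq s\leq n$ let $f_s$ be the $s$-th derivative of $(T-x_1)\cdots(T-x_s)f_0$. The polynomial $f_0$ is the quotient in the division of $\sum_l\lambda_lT^{n+j_l-1}$ by $\prod_{i=1}^n(T-x_i)$. Therefore
$$f_n=\sum_{l=0}^d\lambda_l\frac{(n+j_l-1)!}{(j_l-1)!}\,T^{j_l-1}.$$
This is a non-zero polynomial of degree at most $j_d$ with at most $d+1$ terms, so it has at most $k$ distinct real roots. By Leibniz' rule,
$$f_s=(T-x_s)f_{s-1}'+sf_{s-1}=(T-x_s)^{1-s}\big((T-x_s)^sf_{s-1}\big)'.$$
By Rolle's theorem $f_s$ has a root strictly between any two consecutive real roots of $(T-x_s)f_{s-1}$. Moreover $f_s(x_s)=0$ if $f_{s-1}(x_s)=0$. So $f_s$ has at least as many distinct real roots as $f_{s-1}$, and $f_0$ has at most $k$.
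\end{proof}

\section{Half-degree principle for sparse polynomials}

A symmetric polynomial of degree at most $2d+1$ is a linear combination of $e_0,\ldots,e_n$ with coefficients in $\R[p_1,\ldots,p_d]$. This representation underlies the half-degree principle \cite{Rie12}. We now allow $d$ arbitrary power sums in place of the first $d$. Write $e(x):=(e_1(x),\ldots,e_n(x))$.

\begin{thm}[Sparse half-degree principle]\label{thm:hdp}
Let $\Gamma$ consist of $d$ power sums and $r$ linear combinations of $e_0,\ldots,e_n$, and put $k:=2(d+1)(d+r+3)-1$. Let $S\subset\R^n$ be $\Gamma$-sparse, and let $F=\sum_{i=0}^ng_ie_i$ with $g_i\in\R[\Gamma]$.
\begin{enumerate}
\item For every $y\in\R^n$, the vector $e(y)$ is a convex combination of vectors $e(x)$ with $x\in H_\Gamma(y)\cap A_k$. In particular, $S\neq\emptyset$ if and only if $S\cap A_k\neq\emptyset$.
\item $F\geq0$ on $S$ if and only if $F\geq0$ on $S\cap A_k$.
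\item $F$ has a real zero if and only if it has a zero in $A_k$.
\end{enumerate}
\end{thm}

For $d=0$ this follows, with a smaller $k$, from \cite{RS}. The proof there perturbs $\prod_i(T-x_i)$ along a line. The $e_i$ are affine along such a line but the power sums are not, and we have to control their second derivatives. These turn out to be given by \emph{Loewner matrices}
$$L_f(x_1,\ldots,x_m):=\big(f[x_a,x_b]\big)_{a,b=1}^m,\qquad\text{where }f[x_a,x_a]=f'(x_a).$$
For a single power $f=T^\gamma$ the inertia of $L_f$ was determined by Bhatia, Friedland and Jain \cite{BFJ}. We need the following rule of signs for sums of powers.

\begin{thm}[Rule of signs for Loewner matrices]\label{thm:loew}
Let $x_1,\ldots,x_m$ be distinct positive numbers, let $f\in\R[T]$, and put $L:=L_f(x_1,\ldots,x_m)$.
\begin{enumerate}
\item If $L$ is positive definite, then $f$ has positive coefficients in $m$ positive degrees, no two of which are consecutive.
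\item If $f$ has at most $d$ terms and $L$ is positive definite on a subspace of codimension at most $\kappa$, then $m<(d+1)(\kappa+1)$.
\end{enumerate}
\end{thm}

We prepare the proofs with three lemmas. The first uses partial sums of coefficients, as in Laguerre's extension of Descartes' rule \cite{Lag}, but it counts the roots on both sides of $1$ simultaneously.

\begin{lemma}\label{le:zigzag}
Let $g\in\R[T]$, and suppose that $1-(1-T)g$ has $m$ distinct positive roots of multiplicity at least two. Then $g$ has positive coefficients in $m$ positive degrees, no two of which are consecutive.
\end{lemma}

\begin{proof}
For $G\in\R[T]$ with $G(1)=1$ and $l\in\Z$, let $s_l$ be the sum of the coefficients of $G$ in degrees at most $l$. Thus $s_l=0$ for $l<0$ and $s_l=1$ for large $l$. For integers $A,B\geq0$ we say that $G$ has \emph{type} $(A,B)$ if there are integers $l_{-A}<\dots<l_{B+1}$ such that the values $v_i:=s_{l_i}$ satisfy $v_{-A}=0$, $v_{B+1}=1$, and
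$$(-1)^iv_i<0\quad(-A<i\leq0),\qquad(-1)^i(v_i-1)<0\quad(1\leq i\leq B).$$
Every such $G$ has type $(0,0)$. The conditions imply
\begin{equation}\label{eq:alt}
(-1)^i(v_i-v_{i-1})<0\qquad(-A<i\leq B+1).
\end{equation}
Let $G$ have type $(A,B)$, let $\xi>0$, $\xi\neq1$, and denote by $\tilde s_l$ the partial sums of $\tilde G:=G\cdot(T-\xi)/(1-\xi)$.

Suppose that $\xi>1$. Then
$$\tilde s_l=s_l+\frac{s_l-s_{l-1}}{\xi-1}.$$
For $-A<i\leq B+1$ let $\tilde l_i$ be the first $l>l_{i-1}$ with $(-1)^i(s_l-v_i)\leq0$. Then $l_{i-1}<\tilde l_i\leq l_i$. For $l=\tilde l_i$, minimality and \eqref{eq:alt} give $(-1)^i(s_{l-1}-v_i)>0$, and hence $(-1)^i(\tilde s_l-v_i)<0$. After adding a very small index $\tilde l_{-A}$ and a very large index $\tilde l_{B+2}$, we see that $\tilde G$ has type $(A,B+1)$.

Suppose that $\xi<1$. Then
$$\tilde s_{l+1}=s_l+\frac{\xi(s_l-s_{l+1})}{1-\xi}.$$
For $-A\leq i\leq B$ take the last $l<l_{i+1}$ with $(-1)^i(s_l-v_i)\leq0$, and put $\tilde l_i:=l+1$. Then $l_i<\tilde l_i\leq l_{i+1}$. Maximality and \eqref{eq:alt} give $(-1)^i(s_{l+1}-v_i)>0$, and hence $(-1)^i(\tilde s_{l+1}-v_i)<0$. After adding a very small index $\tilde l_{-A-1}$ and a very large index $\tilde l_{B+1}$, we see that $\tilde G$ has type $(A+1,B)$.

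Now let $G=1-(1-T)g$. Of the $m$ given roots, let $a$ lie in $(0,1)$ and $b=m-a$ in $(1,\infty)$. Splitting off the corresponding $2m$ linear factors and restoring them one at a time shows that $G$ has type $(2a,2b)$. There are $m$ even indices $i$ with $-2a<i\leq2b$. For each of them $v_i<1$ and $v_{i-1}>0$. The second inequality forces $l_{i-1}\geq0$, so $l_i\geq1$. These $l_i$ differ pairwise by at least two. Finally, for $l\geq0$ the coefficient of $T^l$ in $g$ is $1-s_l$, which is positive for $l=l_i$.
\end{proof}

Fix distinct positive numbers $x_1,\ldots,x_m$ and put $\omega:=\prod_{i=1}^m(T-x_i)$. For $f,N\in\R[T]$ let $\langle f,N\rangle$ be the coefficient of $T^{-1}$ in the expansion of $fN/\omega^2$ at infinity. The equation $q/\omega=\sum_ic_i/(T-x_i)$ defines a linear bijection between the vectors $c\in\R^m$ and the polynomials $q$ of degree less than $m$. The coefficient of $T^{-1}$ in $f/((T-x_a)(T-x_b))$ is $f[x_a,x_b]$. Hence
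\begin{equation}\label{eq:form}
c^tL_f(x_1,\ldots,x_m)\,c=\langle f,q^2\rangle.
\end{equation}

\begin{lemma}\label{le:cert}
Let $K$ be the union of $\{0\}$ and $m-1$ disjoint pairs $\{l,l+1\}\subset\N$. There is a polynomial $N$ of degree at most $2m-2$, positive on all of $\R$, such that $\langle T^l,N\rangle=0$ for $l\in K$ and $\langle T^l,N\rangle>0$ for $l\in\N\setminus K$.
\end{lemma}

\begin{proof}
Let $U$ be the span of the $2m-1$ monomials $T^l$ with $l\in K$. By Descartes' rule the map $g\mapsto(g(x_i),g'(x_i))_{i\leq m}$ is injective on $U$. Its image is thus a hyperplane in $\R^{2m}$, which is the kernel of a non-zero linear form
$$\Lambda(g)=\sum_{i=1}^m\big(a_ig(x_i)+b_ig'(x_i)\big).$$
Define $N$ by
$$\frac{N(z)}{\omega(z)^2}:=\sum_{i=1}^m\Big(\frac{a_i}{z-x_i}+\frac{b_i}{(z-x_i)^2}\Big)=\Lambda\Big(\frac1{z-T}\Big).$$
For large $z$ the right-hand side equals $\sum_{l\geq0}\Lambda(T^l)z^{-l-1}$. Therefore $\Lambda(T^l)=\langle T^l,N\rangle$, and $\Lambda(1)=0$ gives $\deg N\leq2m-2$.

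A non-zero function $\sum_iP_i(l)x_i^l$ of a real variable $l$, where the $P_i$ are polynomials with $\deg P_i<n_i$, has at most $\sum_in_i-1$ real zeros counted with multiplicity \cite[Part V, Problem 75]{PS}. We apply this to $\Lambda(T^l)=\sum_i(a_i+lb_i/x_i)x_i^l$. It follows that all $b_i$ are non-zero, that the zeros of this function are exactly the elements of $K$, and that they are simple. The positive zeros come in consecutive pairs, so $\Lambda(T^l)$ has constant sign on $\N\setminus K$. We normalize this sign to be positive. Then $N(z)>0$ for large $z$, and $N(x_i)\neq0$ because $b_i\neq0$.

It remains to exclude a real root $z\notin\{x_1,\ldots,x_m\}$ of $N$. For such a root, some $g\in U$ has the same values and first derivatives as $1/(z-T)$ at all $x_i$. The non-zero polynomial $G:=1-(z-T)g$ then has a multiple root at each $x_i$.

If $z\leq0$, then $(T-z)g$ arises from $Tg$ by elementary steps. So $\nu(G)\leq\nu(g)+1\leq2m-1$, which contradicts Descartes' rule. If $z>0$, we apply Lemma \ref{le:zigzag} to $z\,g(zT)$. It shows that $K$ contains $m$ positive integers no two of which are consecutive, and this is impossible.
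\end{proof}

The third lemma is a finite-dimensional form of the existence of definitizing polynomials in Pontryagin spaces, see \cite{IKL}. We include a proof.

\begin{lemma}\label{le:def}
Let $\cL$ be a linear form on $\R[T]_{\leq2m-2}$ such that $q\mapsto\cL(q^2)$ is positive definite on a subspace $W\subset\R[T]_{\leq m-1}$ of codimension at most $\kappa<m$. Then there is a non-zero $w\in\R[T]_{\leq2\kappa}$ such that $\cL(wN)>0$ for every non-zero, non-negative $N\in\R[T]_{\leq2m-2-2\kappa}$.
\end{lemma}

\begin{proof}
Call a real linear form $\cL'$ on $\R[T]_{\leq2m-2}$ \emph{atomic} if $\cL'(P)=\sum_{i=1}^m\gamma_iP(\zeta_i)$, where the $\zeta_i$ are distinct complex numbers and the set of pairs $(\gamma_i,\zeta_i)$ is closed under conjugation.

Atomic forms are dense. Indeed, the forms $\cL'$ with invertible Hankel matrix $(\cL'(T^{a+b}))_{a,b=0}^{m-1}$ are dense. For such a form there is a real monic $Q$ of degree $m$ with $\cL'(T^aQ)=0$ for $0\leq a\leq m-2$, so that $\cL'(P)=\cL'(P\bmod Q)$. If $Q$ is replaced by a nearby real monic polynomial with simple roots, the right-hand side becomes atomic by Lagrange interpolation.

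Let $\cL'$ be atomic with $\cL'(q^2)$ positive definite on $W$. In the coordinates $q(\zeta_i)$ this quadratic form is an orthogonal sum of blocks: $\gamma_iq(\zeta_i)^2$ for each real $\zeta_i$, and $2\operatorname{Re}(\gamma_iq(\zeta_i)^2)$ for each conjugate pair. Call a block \emph{bad} unless $\zeta_i$ is real and $\gamma_i>0$. Each bad block contains a non-zero vector on which the form is non-positive. These vectors span a space which meets $W$ trivially, so there are at most $\kappa$ bad blocks. Let $w'$ be the product of one factor $(T-\zeta_i)(T-\bar\zeta_i)$ for each bad block, scaled so that its coefficient vector has norm one. Then $w'\geq0$ on $\R$, and $\cL'(w'N)\geq0$ for all $N$ as in the statement.

Now choose $\eta>0$ so small that $\cL_1(P):=\cL(P)-\eta\int_0^1P$ still satisfies the hypothesis. Approximate $\cL_1$ by atomic forms, and let $w$ be a limit point of the corresponding polynomials $w'$. Then $w\neq0$, $w\geq0$ and $\cL_1(wN)\geq0$. Hence $\cL(wN)\geq\eta\int_0^1wN>0$.
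\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loew}]
Suppose that a finite set $E\subset\N$ does not contain $m$ elements no two of which are consecutive. Then $E$ is contained in a set $K$ as in Lemma \ref{le:cert}. To see this, repeatedly cover the smallest uncovered element $l$ by $\{l,l+1\}$, and add further pairs if fewer than $m-1$ have been used.

$(1)$ If the conclusion fails, choose $K$ containing all positive degrees in which $f$ has a positive coefficient. The polynomial $N$ of Lemma \ref{le:cert} then satisfies $\langle f,N\rangle\leq0$. But $N$ is a non-zero sum of squares of polynomials of degree less than $m$, so $\langle f,N\rangle>0$ by \eqref{eq:form}.

$(2)$ Assume that $m\geq(d+1)(\kappa+1)$. By \eqref{eq:form}, Lemma \ref{le:def} applies to $\cL=\langle f,\cdot\,\rangle$ and provides a polynomial $w$. The exponents of $wf$ lie in $d$ intervals of $2\kappa+1$ consecutive integers. Let $E$ consist of the positive exponents of $wf$ together with $1,\ldots,2\kappa$. A subset of $E$ without consecutive elements has at most $d(\kappa+1)+\kappa\leq m-1$ elements. So we can choose $K\supset E$ and take $N$ from Lemma \ref{le:cert}.

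Since $0,\ldots,2\kappa\in K$, we have $N/\omega^2=O(T^{-2\kappa-2})$ at infinity, that is, $\deg N\leq2m-2-2\kappa$. We arrive at the contradiction
$$0<\langle f,wN\rangle=\langle wf,N\rangle=0.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hdp}]
$(1)$ Let $\Gamma=\{p_j:j\in J\}\cup\{\ell_1,\ldots,\ell_r\}$. Let $C$ be the set of points at which $e_1,e_2,\ell_1,\ldots,\ell_r$ take the same values as at $y$. It is compact because $p_2=e_1^2-2e_2$. By the separation theorem it suffices to find, for each linear combination $\ell_0$ of $e_1,\ldots,e_n$, a point $x$ of the compact set $C\cap H_\Gamma(y)\cap A_k$ with $\ell_0(x)\leq\ell_0(y)$.

For $\varepsilon>0$ let $x_\varepsilon$ be a minimizer on $C$ of
$$\Phi_\varepsilon:=\ell_0-\varepsilon\sum_{i=1}^ne_i^2+\frac1\varepsilon\sum_{j\in J}(p_j-p_j(y))^2.$$
Since $\Phi_\varepsilon(x_\varepsilon)\leq\Phi_\varepsilon(y)\leq\ell_0(y)$, every limit point of $x_\varepsilon$ as $\varepsilon\downarrow0$ lies in $C\cap H_\Gamma(y)$ and satisfies $\ell_0\leq\ell_0(y)$. It remains to show that $x:=x_\varepsilon$ lies in $A_k$.

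Number the coordinates so that $x_1,\ldots,x_m$ are the distinct positive values. For $c\in\R^m$ put $\rho:=\sum_{i\leq m}c_i/(T-x_i)$. For small real $s$ the monic polynomial $\omega\cdot(1-s\rho)$ has $m$ simple real roots, which depend smoothly on $s$. Replacing $x_1,\ldots,x_m$ by these roots gives a curve $x(s)$ with $x(0)=x$ and
$$\prod_{i=1}^n(T-x_i(s))=(1-s\rho)\prod_{i=1}^n(T-x_i).$$
Hence $e(x(s))=e(x)+s\,v(c)$ for an injective linear map $v$. Taking logarithms and comparing the coefficients of $T^{-j}$ at infinity, we also get
\begin{align*}
p_j(x(s))&=p_j(x)+j\,[T^{-j}]\Big(s\rho+\frac{s^2}{2}\rho^2\Big)+O(s^3)\\
&=p_j(x)+s\sum_{i\leq m}jx_i^{j-1}c_i+\frac{s^2}2\,c^tL_{jT^{j-1}}(x_1,\ldots,x_m)\,c+O(s^3).
\end{align*}
Let $W$ be the space of all $c$ for which $e_1$, $e_2$ and all elements of $\Gamma$ have derivative zero along $x(s)$ at $s=0$. Its codimension is at most $\kappa:=d+r+2$. For $c\in W$ the curve stays in $C$, because the polynomials defining $C$ are affine in $s$. By minimality,
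$$0\leq\frac{d^2}{ds^2}\Phi_\varepsilon(x(s))\Big|_{s=0}=-2\varepsilon\|v(c)\|^2+c^tL_f(x_1,\ldots,x_m)\,c,$$
where
$$f:=\frac2\varepsilon\sum_{j\in J}(p_j(x)-p_j(y))\,jT^{j-1}.$$
So $L_f(x_1,\ldots,x_m)$ is positive definite on $W$. As $f$ has at most $d$ terms, Theorem \ref{thm:loew}(2) gives $m\leq(d+1)(d+r+3)-1$.

The same argument applies to the distinct negative values, since $L_f(x_1,\ldots,x_m)=L_{-f(-T)}(-x_1,\ldots,-x_m)$. Allowing also for the value zero, we obtain $x\in A_k$.

$(2)$ The $g_i$ are constant on $H_\Gamma(y)$. By $(1)$, the value $F(y)$ is therefore a convex combination of values of $F$ on $H_\Gamma(y)\cap A_k$. For $y\in S$ this set is contained in $S\cap A_k$.

$(3)$ If $F(y)=0$, the same convex combination shows that $F$ takes a non-negative and a non-positive value on the connected set $A_k$.
\end{proof}

Descartes' rule is valid for real exponents, but Theorem \ref{thm:hdp} has no analogue for them. Indeed, let $y\in\R^n_{>0}$ and $E_x(t):=\prod_i(1+x_it)$. For $x\in\R^n_{\geq0}$ we have
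$$\sum_i\sqrt{x_i}-\sum_i\sqrt{y_i}=\frac1{2\pi}\int_0^\infty\log\frac{E_x(t)}{E_y(t)}\,\frac{dt}{t^{3/2}}\leq\frac1{2\pi}\int_0^\infty\Big(\frac{E_x(t)}{E_y(t)}-1\Big)\frac{dt}{t^{3/2}},$$
with equality only if $x$ is a permutation of $y$. The right-hand side is a linear combination of $e_0(x),\ldots,e_n(x)$. So $p_{1/2}$ and a single such combination can cut out the orbit of an arbitrary positive point.

\section{Generic generators}

For $c\in(\R\setminus\{0\})^\N$ define symmetric forms $g_j$ of degree $j$ by
$$\sum_{j\geq0}g_jt^j:=\exp\Big(\sum_{i\geq1}c_ip_it^i\Big).$$
The right-hand side is a product $\prod_i\varphi(X_it)$ with a formal power series $\varphi$, so we call the system $(g_j)$ \emph{multiplicative}. Since $g_j-c_jp_j\in\R[p_1,\ldots,p_{j-1}]$, the forms $g_1,\ldots,g_n$ generate the symmetric polynomials in $n$ variables, for every $n$. The choices $c_i=(-1)^{i-1}/i$ and $c_i=\alpha/i$ give the $e_j$ and the $h_j^{(\alpha)}$. We equip $(\R\setminus\{0\})^\N$ with the product topology, which is completely metrizable.

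\begin{thm}\label{thm:generic}
For all $c$ in a dense $G_\delta$ subset of $(\R\setminus\{0\})^\N$ the following holds. For every $k$ there is an $n$ such that the set $\{x\in\R^n:g_n(x)<0\}$ meets $\R^n_{\geq0}$ but does not meet $A_k$.
\end{thm}

\begin{proof}
Let $U_k$ be the set of those $c$ for which, for some $n$, the form $g_n$ in $n$ variables is positive on $A_k\setminus\{0\}$ and negative somewhere on $\R^n_{\geq0}$. By homogeneity and compactness of the sphere, $U_k$ is open. By Baire's theorem it suffices to show that $U_k$ is dense. Given $c$ and an even number $M\geq 2$, we will find an element of $U_k$ which agrees with $c$ in all entries before the $M$-th.

Put $m:=k+1$, $D:=4m+1$ and $n:=DM$. Choose positive numbers $\eta_1,\ldots,\eta_m$ with sum $1$ which are linearly independent over $\Q$, and write
$$\psi(T):=T^{2m+1}\prod_{i=1}^m(T-\eta_i)^2=\sum_{a=2m+1}^D\psi_aT^a.$$
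All these $\psi_a$ are non-zero, and $\psi_D=1$. On the compact set $\Sigma:=\{p_M=1\}\subset\R^n$, the form $\Psi:=\sum_a\psi_ap_{aM}p_M^{D-a}$ equals $\sum_i\psi(x_i^M)$ and is thus non-negative. It vanishes at $y:=(\eta_1^{1/M},\ldots,\eta_m^{1/M},0,\ldots,0)$.

At any zero $x\in\Sigma$ of $\Psi$, all $x_i^M$ lie in $\{0,\eta_1,\ldots,\eta_m\}$ and their sum is $\sum_i\eta_i$. By linear independence each $\eta_i$ occurs exactly once, so $x\notin A_k$. For small $\varepsilon\in(0,1)$, the form
$$\tilde\Psi:=\Psi-\varepsilon p_{DM}=\sum_a\tilde\psi_a\,p_{aM}p_M^{D-a}$$
is therefore positive on $A_k\setminus\{0\}$ and negative at $y$. Here $\tilde\psi_D=1-\varepsilon$ and $\tilde\psi_a=\psi_a$ for $a<D$.

Now replace $c_M$ by $R>0$, and $c_{aM}$ by $R^{a+1}(D-a)!\,\tilde\psi_a$ for $2m+1\leq a\leq D$. We have
$$g_n=\sum_{r_1+2r_2+\dots=n}\ \prod_i\frac{(c_ip_i)^{r_i}}{r_i!}.$$
The degree of a summand in $R$ is $r_M+\sum_a(a+1)r_{aM}$, where $a$ runs from $2m+1$ to $D$. Here $r_M+\sum_aa\,r_{aM}\leq D$, and $\sum_ar_{aM}\leq1$ because $2a>D$. So the degree is at most $D+1$, with equality exactly for the partitions of $n$ having one part $aM$ and $D-a$ parts $M$. Consequently $R^{-D-1}g_n\to\tilde\Psi$ as $R\to\infty$, and the modified sequence lies in $U_k$ for large $R$.
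\end{proof}

\medskip
\noindent{\bf Open questions:}

We have mixed the $h_j$ with the other two families only on the orthant. Is there a bound depending only on $d$ for an arbitrary mixture on all of $\R^n$? It also remains open whether the quadratic bounds in Theorem \ref{thm:hdp}, and in Theorem \ref{thm:main} for $\alpha\notin\N$, can be replaced by linear ones.

\end{document}
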